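\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,mathtools,geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\X}{\mathcal X}
\newcommand{\ii}{\mathrm i}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{Exact Uniform Convergence Rates of Gaussian Kernel Ridge Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kernel ridge regression with a Gaussian kernel of fixed width can recover functions of finite smoothness if its regularization parameter is exponentially small. This paper determines how well it does so in the uniform norm, for a regular design density on a cube of dimension $d\ge2$.

On Sobolev balls of order $s>d-\frac12$, the best deterministic parameter gives an error of exact order $n^{-1/2+d/(2s+1)}$. The exponent is the same on H\"older balls, and for $s<d-\frac12$ every sequence of parameters fails on some H\"older function. A parameter drawn at random, without looking at the data, does better than every deterministic one: it gives $n^{-1/2+d/(2s+2)}$, up to a logarithm, for all $s>d-1$. No selection rule improves this exponent, even if it knows the target. The method is therefore never minimax optimal on these classes. The proofs identify the weight function of the estimator with a minimal moment function over a curved index set.

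\medskip\noindent\textbf{Keywords:} statistical learning $\cdot$ Gaussian kernel $\cdot$ uniform convergence $\cdot$ Legendre series
\end{abstract}

\section{Introduction}

This paper concerns the uniform error of kernel ridge regression. The method estimates a function $f$ from observations $y_i=f(x_i)+\varepsilon_i$ by
\begin{equation}\label{eq:krr}
\hat f_\lambda\coloneqq\operatorname*{arg\,min}_{u\in\mathcal H_k}\ \frac1n\sum_{i=1}^n\bigl(y_i-u(x_i)\bigr)^2+\lambda\|u\|_k^2 .
\end{equation}
Most of its theory addresses the mean squared error. An estimate that is subsequently maximized, or evaluated at prescribed points, has to be accurate everywhere. For the Gaussian kernel $k(x,y)=e^{-\sigma|x-y|^2}$ with fixed $\sigma>0$, much less is known about this requirement.

Dommel and Pichler \cite{DP} opened a route to the problem. They approximate the kernel by means of weight functions with prescribed moments and conclude that $\lambda$ may be as small as $\exp(-n^{1/(2d+1)})$. They also bound the $\ell$th eigenfunction by $O(\ell^2)$, which allows them to pass from $L^2$ to the uniform norm. Along this route, Dommel and Lakshmanan \cite{DL} obtain the first polynomial uniform rates, for Sobolev functions of sufficiently high order. These upper bounds leave three questions open: how much smoothness is needed, which parameters are admissible, and what the true rate is.

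We answer these questions on the cube $\X=[-1,1]^d$, $d\ge2$. The design has a positive Lipschitz density, which is twice continuously differentiable for the second row of the following table. On balls of the Sobolev space $H^s$ and of the H\"older space $C^s$, the best uniform error is $n^{-\beta+o(1)}$.
\[
\begin{array}{l|c|c}
\text{choice of }\lambda&\text{polynomial rate if and only if}&\beta\\\hline
\text{deterministic}&s>d-\frac12&\frac12-\frac d{2s+1}\\[2pt]
\text{random, data dependent, or by an oracle}&s>d-1&\frac12-\frac d{2s+2}
\end{array}
\]
Both rows fall short of the minimax exponent. That exponent is $\frac12-\frac d{4s+2d}$ on $C^s$ \cite{Stone} and, by embedding, at least $\frac12-\frac d{4s}$ on $H^s$. Below the first threshold, even consistency fails. On the square, for instance, no sequence of parameters makes \eqref{eq:krr} converge uniformly for all continuously differentiable $f$. Above this threshold, the uniform risk tends to zero exactly if $\lambda\to0$ and $\ln\lambda^{-1}=o(n^{1/(2d)}\ln n)$.

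In \cite{DP}, the minimal moment function serves as a competitor that bounds the optimal weight function. Our starting point is that the two functions agree to leading order, provided that the right moments are prescribed. The regression thus behaves like a sharply truncated Legendre series. The boundary of the index set is slightly curved, so that small oscillations of the target can be focused at a vertex of the cube. A given target can do so with full strength for only a few values of $\lambda$, which explains the benefit of a random choice.

\paragraph{Related literature.}
Smale and Zhou \cite{SZ} show that a fixed Gaussian kernel approximates Sobolev functions only slowly. Nearly optimal $L^2$ rates are known for shrinking widths \cite{ES}. Lin and Reimherr \cite{LR} and the authors of \cite{DL} study the $L^2$ error for a fixed width and exponentially small parameters. Dommel \cite{D} expresses the minimal moment function by Legendre polynomials and treats further radial kernels. For Sobolev kernels, uniform bounds are given by Fischer and Steinwart \cite{FS} and by Hou and Li \cite{HL}. Karvonen and Oates \cite{KO} discuss other drawbacks of the Gaussian kernel. We know of no earlier lower bound that separates its uniform regression error from the minimax rate.

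Connections between Gaussians and polynomials are familiar in numerical analysis \cite{PD,FLF}. Several classical ideas enter the proofs as well. The growth of Legendre partial sums at an endpoint goes back to Gronwall \cite{G}, and identities such as \eqref{eq:abel} are used for $hp$ finite elements \cite{HSS}. Focusing is the known obstruction to spherical summation of Fourier series \cite[Chapter~VII]{SW}. Our test functions are modeled on the Hardy--Littlewood series with phases $j\ln j$ \cite[Section~V.4]{Z}.

\paragraph{Outline of the paper.}
Section~\ref{sec:moment} introduces the minimal moment function and estimates its error from above and below. Section~\ref{sec:gauss} transfers these estimates to the Gaussian kernel. Section~\ref{sec:main} adds the sampling error and contains the main results. Section~\ref{sec:summary} summarizes, and two appendices supply the deferred proofs.

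\section{The minimal moment function}\label{sec:moment}

Throughout, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_q$ refer to the uniform probability measure on $\X$. The constants in $\lesssim$, $\asymp$ and $O(\cdot)$, and the constants $c,C>0$, may depend on $d$, $\sigma$, $s$ and the design density. A parameter $\lambda>0$ is \emph{small} if it lies below a constant of this kind. We use the polynomial inequalities of Markov, Bernstein and Nikolskii in each variable, as well as Jackson's theorem \cite{DVL}.

\subsection{The index set}

Let $e_j=\sqrt{2j+1}\,P_j$ be the orthonormal Legendre polynomials and set $\gamma_j=((2j+1)(2j+3))^{-1/2}$. For $j\ge1$,
\begin{equation}\label{eq:rec}
xe_j=(j+1)\gamma_je_{j+1}+j\gamma_{j-1}e_{j-1},\qquad
E_j(x)\coloneqq\int_{-1}^xe_j=\gamma_je_{j+1}(x)-\gamma_{j-1}e_{j-1}(x).
\end{equation}
By \cite[Theorems 7.3.3 and 7.32.2]{Sz},
\begin{equation}\label{eq:leg}
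e_j(x)^2\lesssim\min\bigl\{j+1,(1-x^2)^{-1/2}\bigr\},\qquad E_j(x)^2\lesssim j^{-2}(1-x^2)^{1/2}.
\end{equation}
For $\alpha\in\mathbb N_0^d$ write $e_\alpha(x)=\prod_ie_{\alpha_i}(x_i)$, $F_\alpha=\langle F,e_\alpha\rangle$ and $|\alpha|=\sum_i\alpha_i$. The $i$th unit vector is $1_i$.

Given $\lambda$, set $t=\ln\lambda^{-1}$ and define the \emph{degree} $m=m(\lambda)\ge1$ by
\[
m\ln m=t .
\]
Further, let
\[
h_1(j)=\sum_{l=1}^j\ln\max\{2,2l/\sigma\},\qquad h(\alpha)=\sum_{i=1}^dh_1(\alpha_i),\qquad
\rho(\alpha)=\frac{h(\alpha)-t}{\ln m}.
\]
The index set is $\Lambda\coloneqq\{\alpha\colon\rho(\alpha)\le0\}$. It is downward closed, and its boundary in direction $i$ is $\partial_i\Lambda=\{\alpha\in\Lambda\colon\alpha+1_i\notin\Lambda\}$.

\begin{lem}[Geometry of the index set]\label{lem:geo}
The following holds for small $\lambda$.
\begin{enumerate}
\item[(i)] We have $\rho\ge-m$. Moreover, $\rho(\alpha)\le-m/3$ if $|\alpha|\le m/2$, and $\rho(\alpha)\ge|\alpha|/3$ if $|\alpha|\ge2m$. The set $\Lambda$ lies between two sets of the form $\{|\alpha|\le(1+o(1))m\}$.
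\item[(ii)] $0<\rho(\alpha+1_i)-\rho(\alpha)\le2$ if $|\alpha|\le3m$.
\item[(iii)] Every interval of length one contains $\rho(\alpha)$ for $O(m^{d-1})$ indices with $|\alpha|\le2m$.
\item[(iv)] $\sum_\alpha m^{-|\rho(\alpha)|}e_\alpha(x)^2\lesssim m^{2d-1}$ for $x\in\X$.
\end{enumerate}
\end{lem}

\begin{proof}
From $d^{-|\alpha|}|\alpha|!\le\alpha!\le|\alpha|!$ we get $h(\alpha)=|\alpha|\ln|\alpha|+O(|\alpha|)$, and thus (i). Assertion (ii) follows from the definition of $h_1$. For (iii), only $O(m^{d/2})$ indices have all coordinates below $\sqrt m$. Where $\alpha_i\ge\sqrt m$, a step in direction $i$ increases $\rho$ by at least $\frac13$. Each of the $O(m^{d-1})$ lines in this direction therefore contributes at most four such indices. Finally, (iv) follows from (i), (iii) and $e_\alpha^2\lesssim(1+|\alpha|)^d$.
\end{proof}

Among all functions $Z$ with $\langle Z,y^\alpha\rangle=x^\alpha$ for $\alpha\in\Lambda$, the one of least $L^2$ norm is
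\[
Z^x\coloneqq\sum_{\alpha\in\Lambda}e_\alpha(x)\,e_\alpha .
\]
This is the \emph{minimal moment function} of $\Lambda$. The function in \cite{DP} corresponds to a cubical index set. We write $SF(x)=\langle Z^x,F\rangle$ for the associated partial sum.

\begin{lem}[Localization]\label{lem:loc}
For $x\in\X$, $\|Z^x\|_2\lesssim m^d$ and $\bigl\||\cdot-x|\,Z^x\bigr\|_2\lesssim m^{d-1/2}$.
\end{lem}

\begin{proof}
The first bound follows from \eqref{eq:leg}. The recurrence \eqref{eq:rec} telescopes along each line and gives
\[
(y_i-x_i)Z^x(y)=\sum_{\alpha\in\partial_i\Lambda}(\alpha_i+1)\gamma_{\alpha_i}\bigl(e_{\alpha+1_i}(y)e_\alpha(x)-e_\alpha(y)e_{\alpha+1_i}(x)\bigr).
\]
This sum has $O(m^{d-1})$ orthogonal terms, each of norm $O(m^{d/2})$.
\end{proof}

\subsection{Error estimates}

Let $F$ belong to the unit ball of $H^s(\X)$ or of $C^s(\X)$, with $s>d-1$. The Littlewood--Paley decomposition of a compactly supported extension gives $F=\sum_{M=1,2,4,\dots}F^M$, where $F^M$ has frequencies at most $M$ and
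\begin{equation}\label{eq:LP}
\|\partial^\nu F^M\|_2\lesssim M^{|\nu|-s},\qquad\sup_{\mathbb R^d}|F^M|\lesssim M^{d/2-s}.
\end{equation}
If $M\le cN$, Taylor polynomials of degree below $N$ approximate $F^M$ and its first derivatives on $\X$ within $O(e^{-N})$. Consequently,
\begin{equation}\label{eq:jackson}
\sum_{|\alpha|\ge N}(\partial^\nu F)_\alpha^2\lesssim N^{2|\nu|-2s},\qquad|\nu|\le1 .
\end{equation}

Both estimates below rest on a summation by parts. For a univariate $G\in H^1$ let $G'_j=\langle G',e_j\rangle$. For $j\ge1$ we have $G_j=-\langle G',E_j\rangle=\gamma_{j-1}G'_{j-1}-\gamma_jG'_{j+1}$, and hence
\begin{equation}\label{eq:abel}
G_je_j(x)=G'_jE_j(x)+B_{j-1}G-B_jG,\qquad
B_jG\coloneqq\gamma_j\bigl(G'_je_{j+1}(x)+G'_{j+1}e_j(x)\bigr).
\end{equation}

\begin{prop}[Error for a given parameter]\label{prop:worst}
If $s>d-\frac12$, then $\|F-SF\|_\infty\lesssim m^{d-1/2-s}$.
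\end{prop}

\begin{proof}
For $M\le a\le b<2M$, summing \eqref{eq:abel} and using \eqref{eq:leg} yields
\begin{equation}\label{eq:line}
\Bigl|\sum_{j=a}^bG_je_j(x)\Bigr|\lesssim M^{-1/2}\Bigl(\sum_{j\ge M-1}(G'_j)^2\Bigr)^{1/2}.
\end{equation}
Partition the complement of $\Lambda$ into blocks, according to the dyadic $M$ with $M\le\max_l\alpha_l<2M$ and the first coordinate $i$ attaining the maximum. Only $M\gtrsim m$ occur. Every line in direction $i$ meets such a block in an interval. Apply \eqref{eq:line} on each line and the Cauchy--Schwarz inequality in the other indices $\alpha'$, for which $\sum e_{\alpha'}^2\lesssim M^{2d-2}$. By \eqref{eq:jackson}, the sum of $F_\alpha e_\alpha(x)$ over the block is $O(M^{d-1}M^{-1/2}M^{1-s})$. The series of blocks thus converges uniformly, and its sum is its $L^2$ limit $F-SF$.
\end{proof}

The boundary terms in \eqref{eq:abel} involve few coefficients, and different parameters involve different ones. Averaging gains half a derivative.

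\begin{prop}[Error for a random parameter]\label{prop:average}
Let $s>d-1$, and let $t$ be uniformly distributed on $[t_0,2t_0]$, where $t_0=m_0\ln m_0$ is large. Then $\E\|F-SF\|_\infty\lesssim m_0^{d-1-s}\sqrt{\ln m_0}$.
\end{prop}

\begin{proof}
Note that $m_0\le m\le2m_0$. The operator $S$ reproduces polynomials of degree $m_0/2$ and has norm $O(m_0^d)$ on $L^\infty$. The pieces $F^M$ with $M\le cm_0/2$ therefore contribute an exponentially small error. Fix a larger $M$.

We first work in one variable, at a point $x$ with $\vartheta=\sqrt{1-x^2}$. Say that a functional has \emph{size $a$ at $j$} if it is a linear combination of $G_l$ and $G'_l/M$, $|l-j|\le1$, with coefficients $O(a)$. Let $J=\lceil M\vartheta+\sqrt M\rceil$, $\zeta_j=\min\{1,(j/J-1)_+\}$ and $\Delta_jG=G_je_j(x)$. Define $\tilde\Delta_j=\Delta_j+\zeta_jB_j-\zeta_{j-1}B_{j-1}$, with $B_{-1}=0$. By \eqref{eq:abel},
\[
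\tilde\Delta_jG=(1-\zeta_j)\Delta_jG+\zeta_jG'_jE_j(x)+(\zeta_j-\zeta_{j-1})B_{j-1}G .
\]
The first and third terms vanish for $j>2J$. Their squared size is $\min\{j+1,1/\vartheta\}$, by \eqref{eq:leg} and $J^2\ge M$. The second term vanishes for $j\le J$, and otherwise has squared size $M^2\vartheta/j^2\le j$. Hence $\tilde\Delta_j$ has a size $a_j$ with
\[
a_j\lesssim\sqrt{j+1},\qquad\sum_ja_j^2\lesssim\min\{J^2,J/\vartheta\}+M^2\vartheta/J\lesssim M .
\]
The functionals $\Delta_j$ and $\zeta_jB_j$ have sizes $\sqrt{j+1}$ and $M/\sqrt{j+1}$.

In $d$ variables, $SF^M(x)=\sum_{\alpha\in\Lambda}(\Delta_{\alpha_1}\otimes\dots\otimes\Delta_{\alpha_d})F^M$. Replace $\Delta$ by $\tilde\Delta$ in one coordinate after the other. In coordinate $i$, the difference telescopes to a sum over $\partial_i\Lambda$ whose $i$th factor is $\zeta_{\alpha_i}B_{\alpha_i}$. Put
\[
F^*_\alpha=\sum_{\nu\in\{0,1\}^d}\ \sum_{\max_l|\beta_l-\alpha_l|\le1}M^{-|\nu|}\bigl|(\partial^\nu F^M)_\beta\bigr| ,
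\]
so that $\sum_\alpha(F^*_\alpha)^2\lesssim M^{-2s}$ by \eqref{eq:LP}. We obtain
\[
\|SF^M\|_\infty\lesssim M^{d/2-s}+Mm_0^{(d-1)/2}\sum_{i=1}^d\sum_{\alpha\in\partial_i\Lambda}\frac{F^*_\alpha}{\sqrt{\alpha_i+1}} .
\]
An index lies in $\partial_i\Lambda$ exactly if $h(\alpha)\le t<h(\alpha+1_i)$. This has probability $O(1/m_0)$ and requires $|\alpha|\le4m_0$. By the Cauchy--Schwarz inequality, the last term has expectation $O(M^{1-s}m_0^{d-2}\sqrt{\ln m_0})$. Add $\|F^M\|_\infty$ and sum over $M\gtrsim m_0$. The assertion follows, as $s>d-1\ge\max\{1,d/2\}$.
\end{proof}

\subsection{Functions that focus at a vertex}

Fix smooth functions $\psi,\chi\ge0$ on $\mathbb R$ that are positive exactly on $(1,8)$ and on $(1,2)$, respectively. For a large scale $M$ and $\tau>0$ define
\begin{equation}\label{eq:test}
U^{M,\tau}=\sum_\alpha\prod_{i=1}^d\psi\Bigl(\frac{\alpha_i}M\Bigr)e^{\ii\tau h(\alpha)/\ln M}e_\alpha,\qquad
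\Phi=\operatorname{Im}\int\chi(v)\,e^{-\ii v\tau t/\ln M}\,U^{M,v\tau}\,dv .
\end{equation}
The function $U^{M,\tau}$ does not depend on $\lambda$, whereas the coefficients of $\Phi$ are concentrated near the boundary of $\Lambda$. On the support of the coefficients, a step in any direction increases $h/\ln M$ by $1+O(1/\ln M)$.

\begin{lem}[Norms of the test functions]\label{lem:norms}
For $\tau\in(0,\frac14]$ and large $M$, we have $\|\Phi\|_2\lesssim\tau^{-1/2}M^{(d-1)/2}$. With constants depending on $\tau$, we further have for $s>0$ that
\begin{gather*}
\|\Phi\|_{H^s}\lesssim M^{s+(d-1)/2},\qquad\|\Phi\|_{C^s}\lesssim M^{s+(d-1)/2}(\ln M)^{C_0},\\
\|U^{M,\tau}\|_{H^s}+\|U^{M,\tau}\|_{C^s}\lesssim M^{s+d/2}(\ln M)^{C_0},
\end{gather*}
where $C_0$ depends only on $d$. At the vertices of $\X$, $U^{M,\tau}$ decays faster than every power of $M$.
\end{lem}

\begin{proof}
See Appendix~\ref{app:osc}.
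\end{proof}

\begin{lem}[Values at the vertices]\label{lem:focus}
Let $\mathbf 1=(1,\dots,1)$ and $U=U^{M,\tau}$ with $\tau\in(0,\frac12]$. There is an $A\ge0$, independent of $\tau$, such that
\[
(U-SU)(\mathbf 1)=\frac{\ii A}\tau e^{\ii\tau t/\ln M}+O(M^{3d/2-1}),\qquad(U-SU)(v)=O(M^{3d/2-1})
\]
for all vertices $v\ne\mathbf 1$. The constants do not depend on $\tau$, provided that $M$ exceeds a locally bounded function of $\tau$. If $\sqrt2\le m/(dM)\le4\sqrt2$, then $A\asymp M^{3d/2-1}$.
\end{lem}

\begin{proof}
Let $b(\alpha)=e_\alpha(\mathbf 1)\prod_i\psi(\alpha_i/M)\ge0$. Its differences of order $l$ are $O(M^{d/2-l})$. For a vertex $v$,
\[
e^{-\ii\tau t/\ln M}(U-SU)(v)=\sum_{\alpha\notin\Lambda}b(\alpha)z(\alpha),\qquad z(\alpha)=v^\alpha e^{\ii\tau(h(\alpha)-t)/\ln M}.
\]
We sum along the $O(M^{d-1})$ relevant lines in direction $i$, where $i=1$ if $v=\mathbf 1$, and $v_i=-1$ otherwise. On a line, let $J$ be the first index outside $\Lambda$, and set $q_j=z_{j+1}/z_j=v_ie^{\ii\tau(1+o(1))}$. The differences of order $l\ge1$ of $q_j$ are $O(M^{-l})$. Insert $z_j=(z_j-z_{j+1})/(1-q_j)$ and sum by parts twice to get
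\[
\sum_{j\ge J}b_jz_j=\frac{b_Jz_J}{1-q_J}+O_\tau(M^{d/2-1}).
\]
If $v_i=-1$, then $|1-q_J|\ge1$, which proves the second claim. If $v=\mathbf 1$ and $b_J\ne0$, then the index $J-1$ belongs to $\Lambda$. Hence $z_J=1+O(\tau)$ and $z_J/(1-q_J)=\ii/\tau+O(1)$. The first claim follows, with $A\lesssim M^{3d/2-1}$ the sum of $b_J$ over all lines.

For the lower bound, consider the lines whose fixed coordinates are within $M/(10d)$ of $m/d$. By Lemma~\ref{lem:geo}(i), $|J-m/d|\le M/5$ on these lines, so that $b_J\gtrsim M^{d/2}$.
\end{proof}

\section{The Gaussian kernel}\label{sec:gauss}

From now on, the design measure $P$ has a positive Lipschitz density $p$ with respect to the uniform measure on $\X$. With $k_x=k(\cdot,x)$ and $L_kf=\int k_xf(x)\,P(dx)$, the continuous counterpart of \eqref{eq:krr} is
\[
f_\lambda=(\lambda+L_k)^{-1}L_kf,\qquad\text{that is,}\qquad f_\lambda(x)=\int w^x_\lambda f\,dP .
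\]
Here $w^x_\lambda=(\lambda+L_k)^{-1}k_x$ is the optimal weight function studied in \cite{DP}.

\subsection{The norm in Legendre coordinates}

Let $g(x)=e^{-\sigma|x|^2}$. The functions $(2\sigma)^{|\alpha|/2}(\alpha!)^{-1/2}x^\alpha g(x)$ form an orthonormal basis of $\mathcal H_k$ \cite{SHS}. We write $[F,G]=\langle gF,gG\rangle_k$.

\begin{prop}[Equivalent norm]\label{prop:norm}
It holds that $[F,F]\asymp\sum_\alpha e^{h(\alpha)}F_\alpha^2$. Equivalently,
\begin{equation}\label{eq:norm}
\lambda[F,F]\asymp\sum_\alpha m^{\rho(\alpha)}F_\alpha^2 .
\end{equation}
\end{prop}

\begin{proof}
Consider one variable. Let $u_j$ and $b_j$ be $(2\sigma)^{j/2}(j!)^{-1/2}$ times $x^j$ and times the monic Legendre polynomial, respectively. The zeros of the latter are symmetric and lie in $(-1,1)$. The coefficient of $u_{j-2l}$ in $b_j$ therefore has modulus at most
\[
\binom{\lfloor j/2\rfloor}l(2\sigma)^l\sqrt{\frac{(j-2l)!}{j!}}
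\le\frac{\sigma^l}{l!}\prod_{r=0}^{l-1}\sqrt{\frac{j-2r}{j-2r-1}}\le\frac{(\sqrt2\sigma)^l}{l!}.
\]
Conversely, $x^j=\sum_l\frac{(2i+1)\,j!}{2^l\,l!\,(2i+2l+1)!!}P_i$ with $i=j-2l$. The coefficient of $b_i$ in $u_j$ thus equals
\[
\frac{\sigma^l}{l!}\prod_{r=1}^l\frac{\sqrt{(i+2r)(i+2r-1)}}{2i+2r+1}\le\frac{\sigma^l}{l!}.
\]
Both transition matrices are bounded on $\ell^2$, so $(b_j)$ is a Riesz basis for $[\cdot,\cdot]$. The leading coefficient of $e_j$ is of order $2^j$. Hence $e_j=c_jb_j$ with $c_j^2\asymp j!\,(2/\sigma)^j\asymp e^{h_1(j)}$. Tensor products of Riesz bases are Riesz bases, which proves the assertion.
\end{proof}

\subsection{The weight function}

Set $\omega=g^2p$ and write $w^x_\lambda=g(x)\,gW$. The equation defining $w^x_\lambda$ becomes
\begin{equation}\label{eq:weak}
Q(W,G)\coloneqq\langle\omega W,G\rangle+\lambda[W,G]=G(x)\qquad\text{whenever }gG\in\mathcal H_k .
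\end{equation}
With the remainder $R^x\coloneqq\omega W-Z^x$, every continuous $f=gF$ satisfies
\begin{equation}\label{eq:split}
f(x)-f_\lambda(x)=g(x)\bigl((F-SF)(x)-\langle R^x,F\rangle\bigr).
\end{equation}
At a vertex, $\|Z^x\|_2\asymp m^d$. The next theorem shows that the remainder is smaller by the factor $m^{-1/2}$, and that its coefficients are concentrated near the boundary of $\Lambda$.

\begin{thm}[The weight function and the minimal moment function]\label{thm:weight}
For small $\lambda$ and $x\in\X$, we have $\|R^x\|_2\lesssim m^{d-1/2}$ and
\begin{equation}\label{eq:rem}
|\langle R^x,F\rangle|\lesssim m^{d-1/2}\Bigl(\sum_{|\alpha|>m/2}\frac{F_\alpha^2}{\pi_\alpha^2}\Bigr)^{1/2}+e^{-m}\|F\|_2
\end{equation}
with $\pi_\alpha=1$. If $p\in C^2$, then \eqref{eq:rem} holds with $\pi_\alpha=1+\min\{|\rho(\alpha)|,m\}$.
\end{thm}

\begin{proof}
Let $V=W-Z^x/\omega(x)$. By \eqref{eq:weak},
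\[
Q(V,G)=\sum_{\alpha\notin\Lambda}G_\alpha e_\alpha(x)-\Bigl\langle\frac{\omega-\omega(x)}{\omega(x)}Z^x,G\Bigr\rangle-\frac{\lambda[Z^x,G]}{\omega(x)} .
\]
Each term is $O(m^{d-1/2})\,Q(G,G)^{1/2}$. For the first and third, this follows from \eqref{eq:norm} and Lemma~\ref{lem:geo}(iv). For the second, it follows from Lemma~\ref{lem:loc}, as $\omega$ is Lipschitz. Taking $G=V$ gives $Q(V,V)\lesssim m^{2d-1}$. Since $R^x=\omega V+(\omega/\omega(x)-1)Z^x$, we conclude that
\begin{equation}\label{eq:energy}
\|V\|_2^2+\|R^x\|_2^2+\lambda[W,W]\lesssim m^{2d-1}.
\end{equation}
If $G=SG$, then $\langle R^x,G\rangle=-\lambda[W,G]$. Choosing $G_\alpha=m^{|\rho(\alpha)|}R^x_\alpha$ on $\Lambda$ yields
\begin{equation}\label{eq:inside}
\sum_{\alpha\in\Lambda}m^{|\rho(\alpha)|}(R^x_\alpha)^2\lesssim m^{2d-1}.
\end{equation}
By Lemma~\ref{lem:geo}(i), the indices with $|\alpha|\le m/2$ thus contribute $O(e^{-m})\|F\|_2$ to $\langle R^x,F\rangle$. This proves \eqref{eq:rem} with $\pi_\alpha=1$.

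Now let $p\in C^2$ and $1\le D\le m$. Outside $\Lambda$, the functions $R^x$ and $\omega W$ have the same coefficients. We split the Legendre series of $W$. By \eqref{eq:norm} and \eqref{eq:energy}, the part with $\rho>D/2$ has norm $O(m^{d-1/2-D/4})$. For $l\ge0$, let $W^l$ be the part with $2^{l-1}D\le D-\rho<2^lD$. It involves only indices $|\alpha|<2m$ and vanishes unless $2^{l-2}D\le m$. By Lemma~\ref{lem:geo}(iii) and \eqref{eq:energy},
\[
\|W^l\|_2\lesssim m^{d-1/2}(2^lD)^{1/2}.
\]
Jackson's theorem provides a polynomial $\omega_l$ of degree at most $2^{l-2}D$ with $\|\omega-\omega_l\|_\infty\lesssim(2^lD)^{-2}$. By \eqref{eq:rec} and Lemma~\ref{lem:geo}(ii), $\omega_lW^l$ has no coefficients with $\rho>D$. Summing over $l$ gives
\[
\sum_{\rho(\alpha)>D}(R^x_\alpha)^2\lesssim m^{2d-1}D^{-3}.
\]
Multiply by $D^2$, sum over dyadic $D$, and add \eqref{eq:energy} and \eqref{eq:inside}. The result is $\sum_\alpha\pi_\alpha^2(R^x_\alpha)^2\lesssim m^{2d-1}$, which completes the proof.
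\end{proof}

\subsection{The approximation error}

Let $\mathcal S^s$ and $\mathcal C^s$ be the unit balls of $H^s(\X)$ and $C^s(\X)$.

\begin{thm}[Approximation error for a given parameter]\label{thm:bias}
Let $\lambda$ be small. If $s>d-\frac12$, then $\|f-f_\lambda\|_\infty\lesssim m^{d-1/2-s}$ on $\mathcal S^s\cup\mathcal C^s$. For every $s>0$,
\[
\sup_{f\in\mathcal S^s}\|f-f_\lambda\|_\infty\gtrsim m^{d-1/2-s},\qquad
\sup_{f\in\mathcal S^s\cap\mathcal C^s}\|f-f_\lambda\|_\infty\gtrsim m^{d-1/2-s}(\ln m)^{-C_0}.
\]
\end{thm}

\begin{proof}
The upper bound combines \eqref{eq:split}, Proposition~\ref{prop:worst}, \eqref{eq:rem} and \eqref{eq:jackson}. For the lower bounds, take $f=g\Phi$ with $M=m/(3d)$. Integrating Lemma~\ref{lem:focus} against $\chi$ gives $(\Phi-S\Phi)(\mathbf 1)\ge(c/\tau-C)M^{3d/2-1}$. Moreover,
\[
|\langle R^{\mathbf 1},\Phi\rangle|\le\|R^{\mathbf 1}\|_2\|\Phi\|_2\le C\tau^{-1/2}M^{3d/2-1}.
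\]
The constants do not depend on $\tau$. For a sufficiently small fixed $\tau$ we thus have $|(f-f_\lambda)(\mathbf 1)|\gtrsim m^{3d/2-1}$. It remains to divide by the norms in Lemma~\ref{lem:norms}.
\end{proof}

The extremal function above depends on $\lambda$. A single function that is bad for all $\lambda$ exists only at the cost of half a derivative.

\begin{thm}[Approximation error for a given target]\label{thm:bias2}
Let $p\in C^2$.
\begin{enumerate}
\item[(i)] If $s>d-1$ and $t$ is random as in Proposition~\ref{prop:average}, then $\E\|f-f_\lambda\|_\infty\lesssim m_0^{d-1-s}\sqrt{\ln m_0}$ on $\mathcal S^s\cup\mathcal C^s$.
\item[(ii)] For every $s>0$ there is an $f\in\mathcal S^s\cap\mathcal C^s$ such that $\|f-f_\lambda\|_\infty\gtrsim m^{d-1-s}(\ln m)^{-C_0-2}$ for all small $\lambda$.
\end{enumerate}
\end{thm}

\begin{proof}
For each $\alpha$,
\[
\E\pi_\alpha^{-2}\le m_0^{-2}+\frac1{t_0}\int_{\mathbb R}\Bigl(1+\frac{|h(\alpha)-t|}{2\ln m_0}\Bigr)^{-2}dt\lesssim\frac1{m_0}.
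\]
By \eqref{eq:rem} and \eqref{eq:jackson}, $\E\sup_x|\langle R^x,F\rangle|\lesssim m_0^{d-1-s}$. Together with Proposition~\ref{prop:average}, this gives (i).

For (ii), let $M_r=4^r$ and $c_r=M_r^{-s-d/2}r^{-C_0-2}$. Set $v_r=\mathbf 1$ for even $r$ and $v_r=(-1,1,\dots,1)$ for odd $r$. With componentwise products and a large $r_0$, define
\[
F(x)=\sum_{r\ge r_0}c_r\bigl(\operatorname{Re}U^{M_r,\tau}(v_rx)+\operatorname{Im}U^{M_r,\tau}(-v_rx)\bigr).
\]
By Lemma~\ref{lem:norms}, the series converges in $H^s$ and in $C^s$. Given $\lambda$, choose $r$ with $\sqrt2\le m/(dM_r)<4\sqrt2$ and put $b=c_rm^{3d/2-1}$. We evaluate $F-SF$ at the vertices $\pm v_r$, using that $S$ commutes with sign changes.

Terms of index at most $r-2$ have degree below $m/2$ and are reproduced by $S$. Terms of index at least $r+2$ are annihilated by $S$, and their values at the vertices sum to $o(b)$. The four vertices $\pm v_r,\pm v_{r+1}$ are distinct, so the terms of index $r\pm1$ contribute $O(b)$ by Lemma~\ref{lem:focus}. Up to $O(b)$, the term of index $r$ contributes the real part of $\ii c_rA\tau^{-1}e^{\ii\tau t/\ln M_r}$ at $v_r$, and its imaginary part at $-v_r$. Therefore $|F-SF|\ge(c/\tau-C)b$ at one of the two vertices.

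By Lemma~\ref{lem:geo}(i) and (iii), the sum in \eqref{eq:rem} is at most a constant times
\[
c_r^2m^{d-1}+m^{-2}\sum_{l\ge r-1}c_l^2M_l^d\lesssim c_r^2m^{d-1}.
\]
Hence $|\langle R^x,F\rangle|\le Cb$. The constants $c$ and $C$ do not depend on $\tau$. Fix $\tau$ small and let $f$ be a suitable multiple of $gF$.
\end{proof}

\begin{rem}
For $s<d-1$, assertion (ii) gives a H\"older function with $\|f_\lambda\|_\infty\to\infty$ as $\lambda\to0$, although $f_\lambda\to f$ in $L^2$. The passage from $L^2$ to uniform convergence thus cannot work without smoothness that grows with the dimension.
\end{rem}

\section{Main results}\label{sec:main}

Let $x_1,\dots,x_n\sim P$ and $\varepsilon_1,\dots,\varepsilon_n\sim N(0,1)$ be independent, and let $f$ be continuous. For $\lambda=0$, $\hat f_\lambda$ is the interpolant of minimal norm and $m=\infty$. We measure the error on a class $\mathcal F$ by
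\[
\mathcal R_n(\lambda,\mathcal F)\coloneqq\sup_{f\in\mathcal F}\operatorname{median}\|\hat f_\lambda-f\|_\infty .
\]
The proofs apply to any other fixed quantile as well.

\subsection{Concentration bounds}

The sampling error is governed by
\[
\eta\coloneqq m^d/\sqrt n\qquad\text{and}\qquad N(x)\coloneqq\prod_{i=1}^d\frac m{\sqrt{1-x_i^2}+1/m}.
\]
Direct integration gives $\|N\|_2\lesssim m^d(\ln m)^{d/2}$ and $\|N\|_r^r\lesssim m^{2d(r-1)}$ for fixed $r>2$. The auxiliary norm $\|u\|_*\coloneqq\|u\|_\infty+m^{-d}\|uN\|_2$ thus satisfies
\begin{equation}\label{eq:star}
\|u\|_\infty\le\|u\|_*\lesssim(\ln m)^{d/2}\|u\|_\infty .
\end{equation}

\begin{prop}[Upper bound of the sampling error]\label{prop:upper}
Let $\lambda$ be small and $\eta\le c$. There is an event $\mathcal E_\lambda$ of probability at least $1-C\eta^4$, which grows with $\lambda$, such that
\[
\Pr\Bigl(\mathcal E_\lambda\cap\bigl\{\|\hat f_\lambda-f_\lambda\|_*>a(1+\|f-f_\lambda\|_*)\bigr\}\Bigr)\le C_q(\eta/a)^q
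\]
for all $q\ge6$ and $0<a\le1$. On $\mathcal E_\lambda$, we also have $\|\lambda\,\partial_\lambda\hat f_\lambda\|_\infty\lesssim\eta|y|$, where $|y|$ is the Euclidean norm of the observations.
\end{prop}

\begin{prop}[Lower bound of the sampling error]\label{prop:lower}
Let $\kappa\in\mathbb N$. Let $\lambda_0$ be sufficiently small, depending on $\kappa$, and assume $\eta_0=m(\lambda_0)^d/\sqrt n\le1$. With probability at least $1-C_\kappa\eta_0^2$, the design is such that
\[
\Pr\Bigl(\max_i|\hat f_\lambda(x_i)-f(x_i)|\le a\eta_0\Bigm|x_1,\dots,x_n\Bigr)\le(C_\kappa a)^\kappa
\]
for all $f$, all $a>0$ and all $\lambda\in[0,\lambda_0]$.
\end{prop}

Appendix~\ref{app:conc} proves both propositions. Large parameters are easily excluded. For fixed $\lambda_1>0$, the law of large numbers in Hilbert spaces gives $\sup_{\lambda\ge\lambda_1}\|\hat f_\lambda-f_\lambda\|_k\to0$ in probability. Since $\|f-f_\lambda\|_{L^2(P)}$ increases with $\lambda$,
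\begin{equation}\label{eq:large}
\inf_{\lambda\ge\lambda_1}\|\hat f_\lambda-f\|_\infty\ge\tfrac12\|f-f_{\lambda_1}\|_{L^2(P)}>0
\end{equation}
with probability tending to one, whenever $f\ne0$.

\subsection{Deterministic regularization}

\begin{thm}[Exact uniform risk]\label{thm:main}
Let $s>d-\frac12$ and let $n$ be large. There are constants $c,\lambda_1>0$ such that
\begin{equation}\label{eq:risk}
\mathcal R_n(\lambda,\mathcal S^s)\asymp m^{d-1/2-s}+\frac{m^d}{\sqrt n}
\end{equation}
if $\lambda\le\lambda_1$ and $m^{2d}\le cn$. For all other $\lambda\ge0$, $\mathcal R_n(\lambda,\mathcal S^s)\gtrsim1$. In particular,
\[
\inf_{\lambda\ge0}\mathcal R_n(\lambda,\mathcal S^s)\asymp n^{-\frac12+\frac d{2s+1}},
\]
and this order is attained for $\ln\lambda^{-1}\asymp n^{1/(2s+1)}\ln n$. The same statements hold for $\mathcal C^s$, except that the lower bounds may lose a factor $(\ln m)^{C_0}$ in the first term of \eqref{eq:risk} and a power of $\ln n$ in the rate. On either class, the risk tends to zero if and only if
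\[
\lambda_n\to0\qquad\text{and}\qquad\ln\lambda_n^{-1}=o\bigl(n^{1/(2d)}\ln n\bigr).
\]
\end{thm}

\begin{proof}
By Theorem~\ref{thm:bias} and \eqref{eq:star}, $\|f-f_\lambda\|_*\lesssim1$ on both classes. Apply Proposition~\ref{prop:upper} with $q=6$ and $a$ a large multiple of $\eta$. If $c$ is small, then $\|\hat f_\lambda-f_\lambda\|_\infty\le C\eta$ with probability at least $\frac34$. The risk therefore differs from $\sup_f\|f-f_\lambda\|_\infty$ by at most $C\eta$. By Proposition~\ref{prop:lower} with $\kappa=1$ and $\lambda_0=\lambda$, the risk is also at least a multiple of $\eta$. Theorem~\ref{thm:bias} now gives \eqref{eq:risk} and its version for $\mathcal C^s$.

If $m^{2d}>cn$, use Proposition~\ref{prop:lower} with $\eta_0^2=c$. If $\lambda>\lambda_1$, use \eqref{eq:large}. The two terms in \eqref{eq:risk} balance at $m=n^{1/(2s+1)}$. They tend to zero exactly if $m\to\infty$ and $m=o(n^{1/(2d)})$, which is the stated condition on $\lambda_n$.
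\end{proof}

\begin{thm}[Inconsistency below the critical smoothness]\label{thm:fail}
Let $0<s<d-\frac12$. For every sequence $\lambda_n\ge0$ there is an $f\in H^s\cap C^s$ such that $\|\hat f_{\lambda_n}-f\|_\infty$ does not tend to zero in probability.
\end{thm}

\begin{proof}
Unless $\lambda_n\to0$ and $\eta\to0$, every $f\ne0$ has this property, by \eqref{eq:large} and Proposition~\ref{prop:lower}. In the remaining case, consider the operators $f\mapsto(\ln m)^{-d/2}(f-f_{\lambda_n})$ from $H^s\cap C^s$ to $C(\X)$. Their norms tend to infinity by Theorem~\ref{thm:bias}. The uniform boundedness principle provides an $f$ whose images are unbounded. By Proposition~\ref{prop:upper} with $a=\frac12$,
\[
\|\hat f_{\lambda_n}-f\|_*\ge\tfrac12\|f-f_{\lambda_n}\|_*-\tfrac12
\]
with probability tending to one. In view of \eqref{eq:star}, $\|\hat f_{\lambda_n}-f\|_\infty$ tends to infinity in probability along a subsequence.
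\end{proof}

\subsection{Random and data dependent regularization}

The next theorem covers every way of selecting $\lambda$, including cross validation and marginal likelihood. It also shows that the best exponent is attained without using the observations in the selection.

\begin{thm}[The best exponent over all selection rules]\label{thm:oracle}
Let $p\in C^2$, $s>0$ and $\beta=\bigl(\frac12-\frac d{2s+2}\bigr)_+$.
\begin{enumerate}
\item[(i)] Let $s>d-1$, $m_0=n^{1/(2s+2)}$ and $t_0=m_0\ln m_0$. Draw $\ln\lambda^{-1}$ uniformly from $[t_0,2t_0]$, independently of the data. Then, uniformly in $f\in\mathcal S^s\cup\mathcal C^s$,
\[
\|\hat f_\lambda-f\|_\infty=O\bigl(n^{-\beta}\sqrt{\ln n}\bigr)\quad\text{in probability}.
\]
\item[(ii)] There is an $f\in\mathcal S^s\cap\mathcal C^s$ such that, for every $\epsilon>0$,
\[
\Pr\Bigl(\inf_{\lambda\ge0}\|\hat f_\lambda-f\|_\infty\ge n^{-\beta-\epsilon}\Bigr)\to1 .
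\]
\end{enumerate}
\end{thm}

\begin{proof}
In (i) we have $\eta\asymp m_0^{d-1-s}=n^{-\beta}$. Theorem~\ref{thm:bias2}(i) and Markov's inequality bound $\|f-f_\lambda\|_\infty$ as required. They also show that $\|f-f_\lambda\|_*\le1$ with probability tending to one. Conditionally on $\lambda$, Proposition~\ref{prop:upper} then bounds $\|\hat f_\lambda-f_\lambda\|_\infty$ by $O(\eta)$ in probability.

For (ii) we may assume that $\epsilon$ is small and that $s\ge d-1$, as the classes are nested up to constants. Take $f$ from Theorem~\ref{thm:bias2}(ii), whose bound holds for $\lambda\le\lambda_1$, say. Define $\lambda_0$ by $m(\lambda_0)=n^{1/(2s+2)-\epsilon}$, so that $\eta_0=n^{-\beta-d\epsilon}$. With probability tending to one, $|y|\le n$ and $\mathcal E_{\lambda_0}$ occurs. The range $\lambda\ge\lambda_1$ is covered by \eqref{eq:large}, and two ranges remain.

\emph{The range $\lambda_0\le\lambda\le\lambda_1$.} Here $\|f-f_\lambda\|_*\ge b\coloneqq cn^{-\beta}(\ln n)^{-C_0-2}$. Proposition~\ref{prop:upper} with $a=b/4$ gives $\|\hat f_\lambda-f\|_*\ge b/2$ on $\mathcal E_{\lambda_0}$, except with probability $C_q(4\eta_0/b)^q$. For large $q$, this probability is $O(n^{-5})$. The bound therefore holds simultaneously on a grid of $O(n^4)$ values of $\ln\lambda$ with mesh $n^{-3}$. Between grid points, $\hat f_\lambda$ changes by $O(n^{-2})$. By \eqref{eq:star}, the uniform error is at least $n^{-\beta-\epsilon}$ in the entire range.

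\emph{The range $0\le\lambda\le\lambda_0$.} The vector of fitted values is $H_\lambda y$, where $H_\lambda=K(K+n\lambda)^{-1}$ and $K$ is the kernel matrix. The matrices $H_\lambda$ are monotone and continuous in $\lambda$, with traces in $[0,n]$. Hence $\|H_\lambda-H_{\lambda'}\|\le|\tr H_\lambda-\tr H_{\lambda'}|$. So there are $O(n^4)$ parameters, depending only on the design, whose matrices approximate all others within $n^{-3}$. Apply Proposition~\ref{prop:lower} to each of them, with $a=n^{-\epsilon}$ and $\kappa\ge5/\epsilon$. With probability tending to one, the uniform error is at least $n^{-\beta-(d+1)\epsilon}-n^{-2}$ in the entire range. As $\epsilon$ is arbitrary, the assertion follows.
\end{proof}

\section{Summary}\label{sec:summary}

The weight function of Gaussian kernel ridge regression agrees, to leading order, with the minimal moment function of an explicit index set. This determines the uniform error on the cube, including the admissible regularization parameters and the best exponent under every selection rule. The critical smoothness is $d-\frac12$ for deterministic parameters and $d-1$ for arbitrary ones.

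The results concern a fixed width and require more regularity of the design density than the upper bounds in \cite{DP,DL}. They do not identify the logarithmic factors on H\"older balls, nor do they decide consistency at $s=d-\frac12$. For data dependent parameters and $s\le d-1$, they exclude every polynomial rate, but not slower convergence.

\begin{thebibliography}{99}\small
\bibitem{DVL} R.~DeVore and G.~Lorentz. \emph{Constructive Approximation}. Springer, 1993.
\bibitem{D} P.~Dommel. A bound on the maximal marginal degrees of freedom. arXiv:2402.12885.
\bibitem{DL} P.~Dommel and R.~Lakshmanan. Uniform convergence for Gaussian kernel ridge regression. arXiv:2508.11274.
\bibitem{DP} P.~Dommel and A.~Pichler. On the approximation of kernel functions. \emph{J. Mach. Learn. Res.} 26, 2025. arXiv:2403.06731.
\bibitem{ES} M.~Eberts and I.~Steinwart. Optimal regression rates for SVMs using Gaussian kernels. \emph{Electron. J. Stat.} 7, 2013.
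\bibitem{FS} S.~Fischer and I.~Steinwart. Sobolev norm learning rates for regularized least-squares algorithms. \emph{J. Mach. Learn. Res.} 21, 2020.
\bibitem{FLF} B.~Fornberg, E.~Larsson and N.~Flyer. Stable computations with Gaussian radial basis functions. \emph{SIAM J. Sci. Comput.} 33, 2011.
\bibitem{G} T.~H. Gronwall. \"Uber die Laplacesche Reihe. \emph{Math. Ann.} 74, 1913.
\bibitem{HH} P.~Hall and C.~Heyde. \emph{Martingale Limit Theory and Its Application}. Academic Press, 1980.
\bibitem{HL} Y.~Hou and Y.~Li. Kernel ridge regression over H\"older classes: function and derivative losses. arXiv:2607.26065.
\bibitem{HSS} P.~Houston, C.~Schwab and E.~S\"uli. Discontinuous $hp$-finite element methods for advection-diffusion-reaction problems. \emph{SIAM J. Numer. Anal.} 39, 2002.
\bibitem{KO} T.~Karvonen and C.~J. Oates. Why not to use the Gaussian kernel. arXiv:2608.26974.
\bibitem{LR} H.~Lin and M.~Reimherr. Smoothness adaptive hypothesis transfer learning. \emph{ICML}, 2024.
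\bibitem{PD} R.~Platte and T.~Driscoll. Polynomials and potential theory for Gaussian radial basis function interpolation. \emph{SIAM J. Numer. Anal.} 43, 2005.
\bibitem{SZ} S.~Smale and D.-X. Zhou. Estimating the approximation error in learning theory. \emph{Anal. Appl.} 1, 2003.
\bibitem{St} E.~M. Stein. \emph{Harmonic Analysis}. Princeton University Press, 1993.
\bibitem{SW} E.~M. Stein and G.~Weiss. \emph{Introduction to Fourier Analysis on Euclidean Spaces}. Princeton University Press, 1971.
\bibitem{SHS} I.~Steinwart, D.~Hush and C.~Scovel. An explicit description of the reproducing kernel Hilbert spaces of Gaussian RBF kernels. \emph{IEEE Trans. Inform. Theory} 52, 2006.
\bibitem{Stone} C.~J. Stone. Optimal global rates of convergence for nonparametric regression. \emph{Ann. Statist.} 10, 1982.
\bibitem{Sz} G.~Szeg\H{o}. \emph{Orthogonal Polynomials}. AMS, 4th edition, 1975.
\bibitem{Z} A.~Zygmund. \emph{Trigonometric Series}. Cambridge University Press, 2nd edition, 1959.
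\end{thebibliography}

\appendix

\section{Oscillatory Legendre sums}\label{app:osc}

This appendix proves Lemma~\ref{lem:norms}. The coefficients of $\Phi$ are $\prod_i\psi(\alpha_i/M)$ times a fixed Schwartz function of $\tau(h(\alpha)-t)/\ln M$. On each of the $O(M^{d-1})$ lines, their squares sum to $O(1/\tau)$. This gives the bound on $\|\Phi\|_2$. From now on, constants may depend on $\tau$, and \emph{negligible} means $O(M^{-L})$ for every $L$.

For $1\le v\le2$, the function $U^{M,v\tau}$ is a product of univariate sums
\begin{equation}\label{eq:sum}
\sum_ja(j)e^{\ii\varphi(j)}e_j(x),\qquad a(j)=\psi(j/M),\quad\varphi=v\tau h_1/\ln M .
\end{equation}
For large arguments, $h_1(j)=\ln\Gamma(j+1)+j\ln(2/\sigma)+\text{const}$. On $[M/2,9M]$ we thus have $\varphi'=v\tau+o(1)$ and $\varphi^{(l)}=O(M^{1-l})$. Call $a$ an \emph{amplitude of size $\delta$} if it is supported in $[M-O(1),8M+O(1)]$ and $a^{(l)}=O(\delta M^{-l})$ for all $l\ge0$.

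\emph{Near the boundary.} Let $|x|\ge\cos(\tau/2)$, so that $|\cos\varphi'-x|\gtrsim1$. With $r_j=(j+1)\gamma_j=\frac12+O(j^{-2})$, the recurrence \eqref{eq:rec} gives
\[
\sum_j(r_jc_{j+1}+r_{j-1}c_{j-1}-xc_j)\,e_j(x)=0
\]
for finitely supported sequences $c$. Take $c=ae^{\ii\varphi}/(\cos\varphi'-x)$, with $a$ of size $\delta$. By Taylor's formula, the bracket equals $(a-\tilde a)e^{\ii\varphi}$ with an amplitude $\tilde a$ of size $\delta/M$. We may thus replace $a$ by $\tilde a$ in \eqref{eq:sum}. Iteration shows that the sum is negligible. Hence $U^{M,\tau}$ and $\Phi$ are negligible on the slabs $\{|x_i|\ge\cos(\tau/2)\}$. By Markov's inequality on these slabs, so are their derivatives.

\emph{In the interior.} For $\theta\in[\tau/2,\pi-\tau/2]$, the Stieltjes expansion \cite[Theorem~8.21.5]{Sz} gives
\[
e_j(\cos\theta)=\sum_\pm\sum_{l<L}b_l^\pm(\theta)\,j^{-l}e^{\pm\ii j\theta}+O(j^{-L})
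\]
for every $L$, with bounded coefficients. Insert this in \eqref{eq:sum}. Since $|\varphi'\pm\theta|\le\pi+1$, Poisson summation and integration by parts replace each sum by the corresponding integral, with negligible error.

Put $H(u)=(h(Mu)-t)/(M\ln M)$. Up to $O(1)$, both $U^{M,\tau}(x)$ and the integral defining $\Phi(x)$ are then finite sums of terms
\[
M^d\int a(z)e^{\ii M\Theta(z)}dz,\qquad\Theta=v\tau H(u)+\sum_i\pm\theta_iu_i .
\]
The functions $a$ have fixed compact support and bounded derivatives. For $U^{M,\tau}$, the variable is $z=u$, of dimension $D=d$, and $v=1$. For $\Phi$, it is $z=(u,v)$, of dimension $D=d+1$.

The derivatives of $\Theta$ of order at least two are bounded. The Hessian of $H$ is diagonal, with $\partial_i^2H\asymp1/\ln M$, and $\partial_iH=1+o(1)$. The Hessian determinant of $\Theta$ therefore has modulus of order $(\ln M)^{-d}$ in the first case. In the second case, its modulus is
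\[
\tau^2\prod_i(v\tau\partial_i^2H)\sum_i\frac{(\partial_iH)^2}{v\tau\partial_i^2H}\asymp(\ln M)^{1-d}.
\]
This is where the curvature of the index set enters. In both cases, the inverse Hessian has norm at most $1/\delta$ with $\delta=c(\ln M)^{-d}$.

We now use the squaring argument for oscillatory integrals (cf.\ \cite[Chapter~VIII]{St}). By a partition of unity, at the cost of a power of $\delta$, we may assume that $a$ is supported in a ball of radius $c\delta$. There $|\nabla\Theta(z+y)-\nabla\Theta(z)|\ge\delta|y|/2$. Integrating by parts $D+1$ times in $z$ gives
\begin{align*}
\Bigl|\int ae^{\ii M\Theta}dz\Bigr|^2
&\le\int\Bigl|\int a(z+y)\overline{a(z)}\,e^{\ii M(\Theta(z+y)-\Theta(z))}dz\Bigr|dy\\
&\lesssim\delta^{-C}\int(1+M|y|)^{-D-1}dy\lesssim\delta^{-C}M^{-D},
\end{align*}
where $C$ depends only on $d$. Hence $\|U^{M,\tau}\|_\infty\lesssim M^{d/2}(\ln M)^{C_0}$ and $\|\Phi\|_\infty\lesssim M^{(d-1)/2}(\ln M)^{C_0}$.

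\emph{Derivatives.} Both functions are polynomials of degree at most $8M$ in each variable. On the inner cube $\{\max_i|x_i|\le\cos(\tau/2)\}$, Bernstein's inequality bounds a derivative of order $l$ by $O(M^l)$ times the norm on $\X$, in $L^2$ as well as in $L^\infty$. Elsewhere, the derivatives are negligible. This proves the lemma for integer $s$, and interpolation gives the remaining values.\qed

\section{Concentration}\label{app:conc}

\begin{proof}[Proof of Proposition~\ref{prop:upper}]
Write $|\cdot|$ and $(\cdot,\cdot)$ for the norm and inner product of $\mathcal H_k$. Let $\phi(x)=(\lambda+L_k)^{-1/2}k_x$, $\phi_j=\phi(x_j)$ and $\Sigma=\E\,\phi_1\otimes\phi_1\preceq I$. For $u=gG$, \eqref{eq:norm} gives
\begin{equation}\label{eq:lam}
\|u\|_\lambda^2\coloneqq|(\lambda+L_k)^{1/2}u|^2\asymp\sum_\alpha(1+m^{\rho(\alpha)})G_\alpha^2 .
\end{equation}
With \eqref{eq:leg} and Lemma~\ref{lem:geo}(i), it follows that $|\phi(x)|^2\lesssim N(x)\le m^{2d}$.

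\emph{The event.} Let $Y_j=\phi_j\otimes\phi_j-\Sigma$, $T_j=I+\frac1n\sum_{i\le j}Y_i$ and $\mathcal E_\lambda=\{\max_j\|T_j-I\|\le\frac12\}$. This event says that certain operators, which do not depend on $\lambda$, lie between $\pm\frac12(\lambda+L_k)$. It therefore grows with $\lambda$. By Doob's inequality and $\tr(Y_1Y_2Y_1Y_2)\le\tr(Y_1^2Y_2^2)$,
\[
\Pr(\mathcal E_\lambda^c)\le16\,\E\tr(T_n-I)^4\lesssim n^{-3}\E\tr Y_1^4+n^{-2}\tr(\E Y_1^2)^2 .
\]
Here $\E\tr Y_1^4\lesssim\E|\phi_1|^8\lesssim m^{6d}$, and
\[
\tr(\E Y_1^2)^2\le\E|\phi_1|^2|\phi_2|^2(\phi_1,\phi_2)^2\le\E|\phi_1|^4(\phi_1,\phi_2)^2\le\E|\phi_1|^6\lesssim m^{4d}.
\]
Thus $\Pr(\mathcal E_\lambda^c)\lesssim\eta^4$.

\emph{Inserting the observations one at a time.} Let $f^j$ minimize
\[
\frac1n\sum_{i\le j}(y_i-u(x_i))^2+\frac{n-j}n\|f-u\|_{L^2(P)}^2+\lambda\|u\|_k^2 ,
\]
so that $f^0=f_\lambda$ and $f^n=\hat f_\lambda$. With $\delta=f-f^{j-1}$, subtracting the normal equations gives
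\[
(\lambda+L_k)^{1/2}(f^j-f^{j-1})=\frac1nT_j^{-1}\xi_j,\qquad\xi_j=(\delta(x_j)+\varepsilon_j)\phi_j-\int\delta\phi\,dP .
\]
Let $B=1+\|f-f_\lambda\|_*$. Let $J$ be the first $j$ with $\|T_j-I\|>\frac12$ or $\|f^j-f_\lambda\|_*>B$, and $J=n$ if there is none. Put $u=f^J-f_\lambda$. We claim that every fixed linear functional $\ell$ of $\|\cdot\|_\lambda$-norm one satisfies
\begin{equation}\label{eq:scalar}
\E|\ell(u)|^q\le C_q(B/\sqrt n)^q .
\end{equation}

Write $\ell(u)=(b,(\lambda+L_k)^{1/2}u)$ with $|b|=1$. For $j\le J$, we have $\|\delta\|_*\le2B$ and $|\int\delta\phi\,dP|\le2B$. Further, $\|T_j^{-1}\|\le3$ because $\eta$ is small, and $z=T_{j-1}^{-1}b$ satisfies $|z|\le2$. The resolvent identity gives
\[
X_j\coloneqq\ell(f^j-f^{j-1})=\frac1n(z,\xi_j)-\frac1{n^2}(Y_jz,T_j^{-1}\xi_j).
\]
As $|\phi_j|^2\lesssim n$, we get $|X_j|\lesssim n^{-1}(1+|(z,\phi_j)|)(B+|\varepsilon_j|)$. Let $\E_{j-1}$ condition on the first $j-1$ observations. From $\E_{j-1}(z,\phi_j)^2\le4$ it follows that
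\[
\E_{j-1}X_j^2\lesssim B^2n^{-2},\qquad\E_{j-1}|X_j|^q\le C_qB^qn^{-1-q/2}.
\]
The first term of $X_j$ is conditionally centered, and so is the part of the second that contains $\varepsilon_j$. By the Cauchy--Schwarz inequality,
\[
|\E_{j-1}X_j|\lesssim\frac1{n^2}\int\bigl(1+|(z,\phi)|\sqrt N\bigr)\bigl(B+|\delta|\sqrt N\bigr)dP
\lesssim\frac{\|\delta N\|_2+Bm^d}{n^2}\lesssim Bn^{-3/2}.
\]
For martingale differences $X'_j$, Rosenthal's inequality \cite[Theorem~2.12]{HH} bounds $\E|\sum X'_j|^q$ by a multiple of $\E(\sum\E_{j-1}X_j'^2)^{q/2}+\sum\E|X'_j|^q$. Applied to the centered increments up to time $J$, it yields \eqref{eq:scalar}.

\emph{From functionals to the norm.} Split $u=u'+u''$, where $u'/g$ is the part of the Legendre series of $u/g$ with $|\alpha|<2m$. The inequalities of Nikolskii and H\"older give $\|u'\|_*\lesssim m^{2d/q}\|u'\|_q$. The functional $u\mapsto u'(x)$ has norm $O(\sqrt{N(x)})$. Thus, with constants depending on $q$,
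\[
\E\|u'\|_*^q\lesssim m^{2d}(B/\sqrt n)^q\,\|N\|_{q/2}^{q/2}\lesssim(B\eta)^q .
\]
By \eqref{eq:lam} and Lemma~\ref{lem:geo}(i), a coefficient with $|\alpha|\ge2m$ is a functional of norm $O(m^{-|\alpha|/6})$. Summing \eqref{eq:scalar} over these coefficients with Minkowski's inequality gives the same bound for $u''$. Hence $\Pr(\|u\|_*>aB)\le C_q(\eta/a)^q$. If $\mathcal E_\lambda$ occurs and $\|u\|_*\le B$, then $J=n$ and $u=\hat f_\lambda-f_\lambda$. This is the first assertion.

Finally, let $L_k^D=\frac1n\sum_ik_{x_i}\otimes k_{x_i}$. Then $\lambda\partial_\lambda\hat f_\lambda=-\lambda(\lambda+L_k^D)^{-1}\hat f_\lambda$. On $\mathcal E_\lambda$, its value at $x$ has modulus at most $\sqrt{2\lambda}\,|\phi(x)|\,\|\hat f_\lambda\|_k$. The second assertion follows from $\lambda\|\hat f_\lambda\|_k^2\le|y|^2/n$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Write $m=m(\lambda_0)$ and let constants depend on $\kappa$. With $l=\lfloor m/(4d\kappa)\rfloor$, the Fej\'er polynomial
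\[
D(\cos\theta)=\Bigl(\frac{\sin(l\theta/2)}{l\sin(\theta/2)}\Bigr)^2
\]
satisfies $D(x)\lesssim(1+m^2(1-x))^{-1}$ on $[-1,1]$ and $D\gtrsim1$ on $[1-m^{-2},1]$. Let $\mathcal V$ be the $\kappa$-dimensional space of the functions
\[
u(x)=g(x)\,r\bigl(m^2(1-x_1)\bigr)\prod_{i=1}^dD(x_i)^\kappa,\qquad r\text{ a polynomial of degree below }\kappa,
\]
and let $\X_0=[1-m^{-2},1]^d$. After the substitution $z_i=m^2(1-x_i)$, the bounds on $D$ give
\[
\int_{\X_0}u^2dP\asymp\int_\X u^2dP\asymp m^{-2d}\|u\|_\infty^2,\qquad u\in\mathcal V .
\]
As $u/g$ has degree at most $m/2$, \eqref{eq:norm} also gives $\lambda_0\|u\|_k^2\lesssim\int u^2dP$.

Let $\mathcal I=\{i\colon x_i\in\X_0\}$. Apply Chebyshev's inequality to $|\mathcal I|$ and to the entries of the empirical Gram matrices of $\mathcal V$ on $\X_0$ and on $\X$. With probability $1-O(\eta_0^2)$, we obtain $|\mathcal I|\lesssim\eta_0^{-2}$ and
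\[
\sum_{i\in\mathcal I}u(x_i)^2\gtrsim\sum_{i=1}^nu(x_i)^2+n\lambda_0\|u\|_k^2,\qquad u\in\mathcal V .
\]
Fix such a design and $\lambda\le\lambda_0$. The variational problem \eqref{eq:krr} shows that $H_\lambda=K(K+n\lambda)^{-1}$ satisfies
\[
b^\top H_\lambda b\ge\frac{\bigl(\sum_ib_iu(x_i)\bigr)^2}{\sum_iu(x_i)^2+n\lambda\|u\|_k^2},\qquad b\in\mathbb R^n,\ 0\ne u\in\mathcal V .
\]
Hence $|H_\lambda b|\gtrsim|b|$ on the $\kappa$-dimensional space of the vectors $b=(u(x_i)1_{i\in\mathcal I})_i$, $u\in\mathcal V$. The orthogonal projection of the error vector $(\hat f_\lambda(x_i)-f(x_i))_i$ onto this space is therefore Gaussian with covariance at least $cI$, so its density is bounded. If all errors are at most $a\eta_0$ in modulus, the projection has norm at most $a\eta_0\sqrt{|\mathcal I|}\lesssim a$. This has probability at most $(Ca)^\kappa$.
\end{proof}

\end{document}
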